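# Bridging Enumeration and Sampling: One Decoder with Near-Minimax Token Cost on Every Reasoning Tree

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-consistency estimates the probability of a language model's answer by sampling reasoning paths, and recent work proposes to accelerate it with the model's internal probabilities. We determine how much these probabilities can save, separately for each model and query. Cost is the number of forward passes, one per distinct prefix. The benchmark is the best decoder that is told all reasoning-token probabilities in advance and must reach error $\epsilon$ with probability $1-\delta$, whatever final answers the paths produce. We give one decoder, *Load-Pruned Consistency* (LPC), that is told nothing about the model. On every reasoning tree, and for all $\epsilon,\delta\le 1/20$ and $0<\gamma\le1$, it reaches error $(1+\gamma)\epsilon$ at $O(\gamma^{-6})$ times the benchmark's cost. The constant is absolute, and no such guarantee exists for $\gamma=0$. A matching result holds for selecting a nearly most probable answer. The optimal cost is characterized by the mean of an explicit statistic of one sampled path. It follows that exponential convergence, uniformly over final answers, is possible only when plain enumeration already achieves it. On some trees the optimal cost is polynomially smaller than that of both enumeration and self-consistency.

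## 1 Introduction

A large language model (LLM) answers a hard question by generating a random reasoning path. Self-consistency (SC) samples many paths and uses the frequency of each answer as its confidence (Wang et al., 2023). Its squared error decreases only as the inverse of the number of paths, and each path may take thousands of forward passes.

Zhou et al. (2025a,b) observed that SC discards the probabilities that the model computes along the way. Their Perplexity Consistency (PC) adds up the probabilities of the distinct sampled paths, and their Reasoning Pruning removes unlikely ones. The aim is to keep the target of SC while converging exponentially fast. Their rate after $n$ samples is $(1-\theta/k)^n$, for an answer of probability $\theta$ reached by $k$ paths. This becomes useful only when $n$ is comparable to $k/\theta$, and it does not say what a better method could achieve.

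Many other methods are available. A decoder can enumerate likely prefixes, sample without replacement, change temperature, branch from cached prefixes, abandon long paths, and adapt to the answers it has seen. The best choice appears to depend on the model. We therefore ask: *for a given model, what is the least computation that determines an answer's confidence, and can one decoder achieve it on all models?*

We answer both questions in the minimax sense. We fix the tree of reasoning prefixes, with all its probabilities, and take the worst case over the final answers. The answer rests on a quantity that we call the *load* of a prefix, computed from the probabilities of the tokens that led to it. The load tells a decoder whether to enumerate, sample, thin out or abandon the prefix. Its mean also gives a lower bound against every decoder.

Our contributions are as follows.

(1) We introduce LPC and bound its number of forward passes by an explicit function of the mean load (Theorem 1).

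(2) We prove a matching lower bound on every tree, against adaptive and biased decoders that know the tree (Theorem 2). Thus LPC is optimal up to a factor $1+\gamma$ in error and $O(\gamma^{-6})$ in cost (Theorem 3). Some slack in error is necessary.

(3) We characterize the trees that allow exponential convergence, and exhibit trees on which both SC and PC have suboptimal exponents.

(4) We evaluate the optimal cost for high-entropy reasoning, and extend the result to a model that forecasts its answer at a checkpoint.

## 2 Problem and Analysis

This section defines the cost model and the benchmark, and then examines SC and PC in that model.

### 2.1 Problem Formulation

**Reasoning tree.** Fix a query. The prefixes that the LLM can generate form a rooted tree with finite branching and possibly infinite depth. Let $p(v)>0$ be the probability that generation passes through $v$. The leaves are the complete reasoning paths, and we assume that their probabilities sum to one. We write $T$ for a random leaf, $v^-$ for the parent of $v$, and $u\preceq v$ when $u$ is a prefix of $v$. The length $L(t)$ counts the nodes from the root to $t$, inclusive.

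**Answer head.** At a leaf $t$, the model has a distribution $q_t$ over a countable set of at least two answers. We call $q=(q_t)$ the *head*. Deterministic answer extraction is the case in which each $q_t$ is a point mass. The confidence of an answer $y$ is

$$\theta(y)=\sum_t p(t)\,q_t(y).$$

This is the limit of both SC and PC. We study its estimation, and leave aside whether likely answers are correct.

**Cost.** A *pass* at a non-leaf node returns its children and their probabilities. A pass at a leaf $t$ returns $q_t$. As in a causal model with a prefix cache, a node can be evaluated only after its parent, and each node is paid for once. A *decoder* is any randomized adaptive algorithm that makes passes.

**Benchmark.** Fix an answer $y$ and write $\theta=\theta(y)$. Let $Q(p;\epsilon,\delta,\rho)$ be the least $Q$ for which some decoder has the following property:

> For every head with $\theta\le\rho$, with probability at least $1-\delta$, it makes at most $Q$ passes and returns an estimate within $\epsilon$ of $\theta$.

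This decoder may depend on $\rho$ and on the entire tree $p$. It knows the probability and length of every path, and pays only to reach answers. The parameter $\rho$ accounts for the lower variance of unlikely answers, and $\rho=1$ imposes no restriction.

Define $Q^{\rm sel}(p;\epsilon,\delta)$ in the same way, over all heads, for the task of returning an answer whose confidence is within $2\epsilon$ of the largest. All stated results assume

$$0<20\epsilon\le\rho\le1,\qquad 0<\delta\le 1/20,\qquad 0<\gamma\le1. \tag{1}$$

### 2.2 Theoretical Analysis

SC averages the answers of independent paths. PC reports $\sum_{t\in R}p(t)q_t(y)$, where $R$ is the set of completed paths. Define the *missing mass* $M(B)$ as the least total probability of the leaves outside a prefix-closed set of at most $B$ nodes. It measures how well the tree can be enumerated.

For $0<s<1$, let $p_s$ be the following tree. Every non-leaf node has two non-leaf children, each of conditional probability $r=2^{-1/s}$, and one leaf child of conditional probability $1-2r$.

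**Proposition 1 (Cost of SC and PC).** *On $p_s$, with constants depending on $s$:*

1. *SC with a prefix cache needs $\Theta(\epsilon^{-2s})$ expected passes to reach worst-case root mean squared error $\epsilon$.*
2. *However its paths are chosen, PC has worst-case error at least $M(B)=\Omega(B^{1-1/s})$ after $B$ passes. It therefore needs $\Omega(\epsilon^{-s/(1-s)})$ passes.*

*Remark.* The proof is in Appendix A.4. At $s=1/2$, both methods need at least order $\epsilon^{-1}$ passes. We will show that the optimum is $\Theta(\epsilon^{-2/3})$.

**Key Insights.** SC adds sampling noise on paths whose probabilities are already known, while PC ignores the paths that it has not completed. Neither accounts for the different costs of completing different paths. An optimal decoder must balance these effects without knowing what lies below the current prefix.

## 3 Methodology

LPC has two components. *Core Consistency* sums a part of the tree exactly, and *Load Pruning* samples the rest at a decreasing rate. One quantity controls both.

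### 3.1 The Load of a Prefix

Given a budget $B\ge1$ and a confidence parameter $\kappa\ge1$, set

$$n=\frac{\rho\kappa}{\epsilon^2},\qquad \lambda^2=\frac{B\kappa}{\epsilon^2},\qquad H=\frac B\epsilon .$$

Here $n$ is, up to a constant, the number of samples that SC would use. For a chain $v_1,\dots,v_j$ starting at the root, define $S_0=0$ and

$$S_k=S(v_k)=\sum_{i\le k}\min\Big\{\frac1{p(v_i)},\,n\Big\},\qquad Z(v_j)=\min_{0\le k\le j}\sqrt{S_k^2+\lambda^2(j-k)}. \tag{2}$$

The *load* of $v$ is $z_B(v)=\min\{1,Z(v)/H\}$. It can be computed before paying for $v$.

To interpret (2), note that one pass at $v$ serves every path through $v$. It therefore costs $1/p(v)$ per unit of probability, while sampling $n$ paths costs at most $n$ per unit. Finishing $\ell$ further steps with $w$ samples per unit of probability costs $w\ell$ and gives variance $1/w$. If variance is priced at $\lambda^2$, the best trade-off has order $\lambda\sqrt\ell$. Finally, $H$ is the price of abandoning a unit of probability.

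Our complexity measure is

$$\Psi(B)=\mathbb E\,z_B(T),\qquad N(\kappa,\rho)=\min\{B\ge1:\ \Psi(B)\le(2+\gamma)\epsilon\}. \tag{3}$$

The minimum exists because $\Psi$ is continuous, nonincreasing and tends to zero. We write $N=N(\ln(1/\delta),\rho)$.

### 3.2 Core Consistency and Load Pruning

Fix $B$ and write $z=z_B$. Take $S$ and $Z$ to be zero at the parent of the root. The *core* is

$$K=\{v:\ p(v)\ge1/n\ \text{ and }\ S(v)^2-S(v^-)^2\le\lambda^2\}.$$

A node is *cut* if $z(v)=1$, and cut nodes are never evaluated. The *endpoint* of a path is its first cut node, or its leaf if it has no cut node. At an endpoint $u$, set $f(u)=1/2$ if $u$ is cut and $f(u)=q_u(y)$ otherwise.

Core Consistency evaluates every uncut core node. Load Pruning launches $\lceil n\rceil$ independent rollouts, each with an independent mark $U_i$ uniform on $[0,\lceil n\rceil]$. Rollout $i$ is dropped when it arrives at a node $v\notin K$ with

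$$U_i>w(v):=\min\Big\{n,\ \frac{\kappa}{\epsilon\,z(v)}\Big\}.$$

Otherwise it runs to its endpoint $u_i$. The estimate is

$$\hat\theta=\sum_{\text{endpoints }u\in K}p(u)f(u)\ +\sum_{\text{surviving }i:\ u_i\notin K}\frac{f(u_i)}{w(u_i)}. \tag{4}$$

The first term is PC on the core. The second is a weighted vote on the rest of the tree.

### 3.3 The LPC Method

It remains to choose $B$ and $\rho$. The routine $\mathrm{Run}(\kappa,\rho)$ draws $\lceil\kappa/\epsilon\rceil$ pilot paths and extends them only as needed. It finds the least $B\in\{1,2,4,\dots\}$ at which their average load is at most $(2+5\gamma/4)\epsilon$. It then computes (4) with fresh rollouts.

Let $\kappa^+=150\gamma^{-2}\ln(10/\delta)$. LPC computes a rough estimate $\tilde\theta=\mathrm{Run}(\kappa^+,\epsilon)$ and returns $\mathrm{Run}(\kappa^+,2\tilde\theta+4\epsilon)$.

To select an answer, LPC calls $\mathrm{Run}(\kappa^+,1)$ once. It uses the vector $f(u)=q_u$ at uncut leaves and $f(u)=0$ at cut nodes, and returns an answer with the largest coordinate. Appendix B gives pseudocode.

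**Theorem 1 (Cost of LPC).** *For every tree and every head with $\theta\le\rho$, with probability at least $1-\delta$, LPC makes $O(\gamma^{-2}N)$ passes and has error at most $(1+\gamma)\epsilon$. Its selection version satisfies the same bounds on cost and probability with $\rho=1$, and returns an answer whose confidence is within $2(1+\gamma)\epsilon$ of the largest. The implied constant is absolute.*

*Remark.* The proof is in Appendix A.2. LPC is given neither $p$ nor $\rho$. The proof shows that its bias, variance and cost are all bounded by the same mean load.

## 4 Optimality

We address three research questions.

- **RQ1: Efficiency.** Can another decoder use substantially fewer passes on some tree?
- **RQ2: Convergence.** When do internal probabilities improve the rate?
- **RQ3: High entropy.** What remains possible when most prefixes are very unlikely?

### 4.1 Main Results

**RQ1: Efficiency.** The quantity $N$ is also a lower bound.

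**Theorem 2 (Lower Bound on Every Tree).** *There is an absolute constant $c>0$ such that $Q(p;\epsilon,\delta,\rho)\ge c\gamma^4N$ for every tree $p$. With $\rho=1$, the same bound holds for $Q^{\rm sel}(p;\epsilon,\delta)$.*

*Remark.* The proof is in Appendix A.3. The difficulty is that paths share prefixes, so the cost of reading several answers is not the sum of their separate costs. We divide the leaves into groups and assign charges that do add up, whichever prefixes a decoder shares. We then show that the charges recover a constant fraction of the mean load, and hide an independent random answer in each group.

Theorems 1 and 2 together give our main result.

**Theorem 3 (Optimality on Every Tree).** *Assume (1). For every tree $p$ and every head with $\theta\le\rho$, with probability at least $1-\delta$, LPC has error at most $(1+\gamma)\epsilon$ and makes at most*

$$O(\gamma^{-6})\cdot Q(p;\epsilon,\delta,\rho)$$

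*passes. For every head, with the same probability, its selection version achieves tolerance $2(1+\gamma)\epsilon$ within $O(\gamma^{-6})\cdot Q^{\rm sel}(p;\epsilon,\delta)$ passes. The implied constants are absolute.*

The ratio does not depend, even logarithmically, on path length, vocabulary size, entropy, $\epsilon$ or $\delta$. The slack in estimation error cannot be removed.

**Proposition 2 (Slack Is Necessary).** *For any integer $b\ge1$, no single decoder achieves error $\epsilon$ with probability $1-\delta$ within $b$ passes, for all heads, on all trees with $Q(p;\epsilon,\delta,1)\le3$.*

**RQ2: Convergence.** In the rest of this subsection, write $Q(\epsilon)=Q(p;\epsilon,\delta,1)$. Proposition 2 and the corollaries are proved in Appendix A.4.

**Corollary 1 (Exponential Convergence Requires Enumerability).** *There is an absolute constant $A$ such that, on every tree,*

$$M\big(A\,Q(\epsilon)\big)\le A\,\epsilon\sqrt{Q(\epsilon)}.$$

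*For fixed $\delta$, it follows that $Q(\epsilon)=O(\log(1/\epsilon))$ if and only if $M(B)$ decays exponentially in $B$.*

Thus the exponential rate sought by Zhou et al. is available for all heads exactly when deterministic enumeration attains it. At polynomial rates, combining enumeration with sampling can beat both.

**Corollary 2 (A Better Exponent).** *On $p_s$, for fixed $s$ and $\delta$,*

$$Q(\epsilon)=\Theta\big(\epsilon^{-2s/(2-s)}\big).$$

*This exponent is strictly smaller than both exponents in Proposition 1.*

**RQ3: High entropy.** Let $\Lambda(t)$ count the prefixes of $t$ with probability below $\epsilon^2/\ln(1/\delta)$.

**Corollary 3 (Square-Root Law).** *On every tree,*

$$Q(\epsilon)=O\Big(\big(\mathbb E\sqrt{L(T)}\big)^2\,\epsilon^{-2}\ln(1/\delta)\Big).$$

*If $L\le L_{\max}$ and $\mathbb E\sqrt{\Lambda(T)}>4\epsilon\sqrt{L_{\max}}$, then also*

$$Q(\epsilon)=\Omega\Big(\big(\mathbb E\sqrt{\Lambda(T)}\big)^2\,\epsilon^{-2}\ln(1/\delta)\Big).$$

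*Remark.* The bounds match when prefix probabilities become small early, so that $\Lambda$ is comparable to $L$. No decoder then improves on the $\epsilon^{-2}$ dependence of SC. Up to constants, the only saving is to replace $\mathbb EL$ by $(\mathbb E\sqrt L)^2$, which matters when lengths vary widely.

### 4.2 Further Discussion

**Early Forecasts.** A model may be able to predict its answer before finishing. Suppose that every path meets exactly one *checkpoint* node $a$, and that a pass there also returns a forecast $g(a)\in[0,1]$. Let $a(t)$ be the checkpoint on $t$, and let $p^\circ$ be the tree truncated at the checkpoints.

**Corollary 4 (Value of a Forecast).** *Consider all forecasts and heads with $\mathbb E|q_T(y)-g(a(T))|\le\rho$, and let*

$$Q^\circ=\max\{Q(p^\circ;\epsilon,\delta,1),\ Q(p;\epsilon,\delta,\rho)\}.$$

*On this class, error $\epsilon$ with probability $1-\delta$ requires $Q^\circ$ passes, even when the tree is known. Three calls to LPC achieve error $4\epsilon$ within $O(Q^\circ)$ passes with probability at least $1-3\delta$.*

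## 5 Related Work

**Efficient Self-Consistency.** Adaptive stopping reduces the number of sampled paths (Aggarwal et al., 2023; Ota et al., 2026). The closest optimality result is that of Huang et al. (2026). They observe $q_T$ on independent complete paths and find the exact asymptotic number of paths needed to identify the mode. Their bound adapts to the law of $q_T$. Ours is minimax over heads, but counts passes, is non-asymptotic, and covers every way of exploring the tree. Neither result implies the other.

**Estimation with Internal Probabilities.** Summing likely outcomes exactly and sampling the others is an established idea (Fearnhead and Clifford, 2003; Liu et al., 2019). For sequence models, related methods include stochastic beam search (Kool et al., 2019), deterministic exploration (Li et al., 2026), unbiased beam summing (Snæbjarnarson et al., 2026), and control variates (Re et al., 2026). Szegedy (2006) proved that priority sampling nearly minimizes total variance for a given list of weights and a given sample size. We know of no earlier decoder that is competitive, on every tree and in number of passes, with all decoders that know the tree.

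**Pruning and Tree Search.** Estimator (4) uses inverse-probability weights (Horvitz and Thompson, 1952) and Russian roulette. Square-root rules for trading cost against variance are classical; see Rhee and Glynn (2015). Corollary 4 uses the two-level decomposition of multilevel Monte Carlo (Giles, 2008). The sum $\sum_{u\preceq v}1/p(u)$ is the slenderness cost of Orseau et al. (2024), who use it to count the nodes visited in a search for one target. Our additions are the load (2), which joins these ideas, and the proof that it characterizes estimation on every tree.

## 6 Conclusion

For each reasoning tree, the minimax cost of estimating an answer's confidence is governed by the mean load of a sampled path. LPC attains this cost up to a constant factor, given any fixed relative slack in error, without advance knowledge of the tree. The characterization shows when internal probabilities give an exponential rate, a better polynomial rate, or no better rate than voting.

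**Limitations and Future Work.** The constants in our proofs are very large, the exponent of $\gamma$ is not optimized, and we report no experiments. Optimality is for the worst head on each tree, and the hard heads may have random final answers. A decoder with further knowledge of the head can do better, and Corollary 4 treats one such case. The lower bound concerns forward passes and does not cover direct analysis of model weights. Finally, estimating $\theta$ accurately does not make the model's preferred answer correct.

## Appendix A: Theoretical Results

### A.1 Preliminaries

We use three standard inequalities.

- **Chernoff.** Let $X$ be a sum of independent variables in $[0,b]$. If $\mathbb EX\le\mu$, then $\mathbb P(X\ge\mu+d)\le e^{-d^2/(b(2\mu+d))}$. If $\mathbb EX\ge\mu$, then $\mathbb P(X\le\mu-d)\le e^{-d^2/(2b\mu)}$.
- **Bernstein in Hilbert space** (a consequence of Pinelis, 1994, Theorem 3.4). Let $X_i$ be independent and centered in a separable Hilbert space, with $\|X_i\|\le b$ and $\sum_i\mathbb E\|X_i\|^2\le V$. Then $\mathbb P(\|\sum_iX_i\|\ge d)\le2e^{-d^2/(2V+2bd/3)}$.
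- **Bretagnolle–Huber** (Lattimore and Szepesvári, 2020, Theorem 14.2). For any event $E$, $P(E)+P'(E^c)\ge\frac12e^{-\mathrm{KL}(P\|P')}$.

**Lemma 1 (Properties of the Load).** *Let $\kappa\ge1$ and $\rho\ge\epsilon$.*

1. *The core is finite and prefix-closed, and $Z(v)=S(v)=\sum_{u\preceq v}1/p(u)$ on it. Along any path, $z$ is nondecreasing, $w$ is nonincreasing, and $w\ge\kappa/\epsilon$.*
2. *There are at most $H\Psi(B)$ uncut core nodes.*
3. *For any leaf $t$, the sum of $w(v)$ over the uncut non-core nodes $v\preceq t$ is at most $2Hz(t)$. There are at most $2Bz(t)/\kappa$ such nodes.*
4. *If $a\ge1$ and $\epsilon\le\rho'\le3\rho$, then $N(a\kappa,\rho')\le3aN(\kappa,\rho)$.*

*Proof.* Along a path, the increments of $S$ are nondecreasing and at least one. Hence $D(v)=S(v)^2-S(v^-)^2$ increases, and is at least $2j-1$ at the $j$th node. Definition (2) therefore gives

$$Z(v)^2=\sum_{u\preceq v}\min\{D(u),\lambda^2\}.$$

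Together with $n\ge\kappa/\epsilon$, this proves part 1.

The number of uncut core nodes is $\mathbb E\sum_v1/p(v)$, where the sum runs over those on the path $T$. This sum equals $Z$ at the last such node, so it is at most $Hz(T)$. This proves part 2.

Let $v$ be uncut and outside the core, so that $w(v)=\min\{n,\lambda^2/Z(v)\}$. If $D(v)>\lambda^2$, then

$$w(v)\le\frac{Z(v)^2-Z(v^-)^2}{Z(v)}\le2\big(Z(v)-Z(v^-)\big).$$

Otherwise $p(v)<1/n$, and $Z(v)-Z(v^-)=n\ge w(v)$. Summing gives the first claim of part 3. The second follows from $w\ge\kappa/\epsilon$.

For part 4, replacing $(\kappa,\rho)$ by $(a\kappa,\rho')$ multiplies each $S_k$ by at most $3a$. Since

$$\frac{Z(v_j)^2}{H^2}=\min_k\Big\{\frac{\epsilon^2S_k^2}{B^2}+\frac{\kappa(j-k)}B\Big\}, \tag{5}$$

no load increases if we also replace $B$ by $3aB$. ∎

### A.2 Proof of Theorem 1

We first analyze $\mathrm{Run}(\kappa,\rho)$ for any $\kappa\ge1$ and $\rho\ge\epsilon$, without assuming $\theta\le\rho$. Put $\omega=\max\{1,\sqrt{\theta/\rho}\}$. We claim that, with probability at least $1-5e^{-\kappa\gamma^2/150}$, it makes at most $68N(\kappa,\rho)$ passes and

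$$|\hat\theta-\theta|\le(1+3\gamma/4)\epsilon+\gamma\epsilon\omega/4. \tag{6}$$

**The pilot.** Let $\hat\Psi$ be the average pilot load. Let $B_1$ be the least power of two that is at least $N(\kappa,\rho)$. Let $B_0\ge1$ be the largest power of two with $\Psi(B_0)>(2+3\gamma/2)\epsilon$, if one exists. By Chernoff's bounds, each of the events

$$\hat\Psi(B_1)>(2+5\gamma/4)\epsilon,\qquad \hat\Psi(B_0)\le(2+5\gamma/4)\epsilon$$

has probability at most $e^{-\kappa\gamma^2/112}$. Suppose that neither occurs. The same pilot paths are used at all budgets, so $\hat\Psi$ is nonincreasing. The chosen budget therefore satisfies

$$B\le2N(\kappa,\rho),\qquad \Psi(B)\le(2+3\gamma/2)\epsilon\le3.5\epsilon.$$

From now on we condition on such a pilot.

**The error.** Since $w$ is nonincreasing and at most $n$, a rollout reaches and survives a non-core node $v$ with probability $p(v)w(v)/\lceil n\rceil$, provided $v$ is not below a cut node. Hence $\mathbb E\hat\theta=\sum_up(u)f(u)$, summed over all endpoints. Cut endpoints have total probability at most $\Psi(B)$, so

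$$|\mathbb E\hat\theta-\theta|\le\Psi(B)/2\le(1+3\gamma/4)\epsilon.$$

Each rollout contributes at most $\epsilon/\kappa$ to (4). At an uncut endpoint we have $1/w\le1/n+\epsilon z/\kappa$, and at a cut endpoint we have $1/w=\epsilon z/\kappa$. The second moments of the contributions therefore sum to

$$\sum_{u\notin K}\frac{p(u)f(u)^2}{w(u)}\le\frac\theta n+\frac{\epsilon\Psi(B)}\kappa\le\frac{4.5\,\omega^2\epsilon^2}{\kappa}.$$

Apply Bernstein's inequality with $b=2\epsilon/\kappa$ and $d=\gamma\epsilon\omega/4$. This gives (6), except with probability $2e^{-\kappa\gamma^2/150}$.

**The cost.** By Lemma 1, there are at most $3.5B$ uncut core nodes. The pilot evaluates only nodes that are uncut at its final budget. Its number of non-core passes is at most

$$\lceil\kappa/\epsilon\rceil\cdot 2B\hat\Psi(B)/\kappa\le13B.$$

Each fresh rollout makes at most $2B/\kappa$ non-core passes. Counted with multiplicity, their expected total is at most $2H\Psi(B)\le7B$. By Chernoff's bound, the total exceeds $14B$ with probability at most $e^{-\kappa}$. The overall cost is then at most $34B$, which proves the claim.

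**The two calls.** With $\kappa=\kappa^+$, each call fails with probability at most $\delta/2$. For the first call, (6) gives $|\tilde\theta-\theta|\le2\epsilon+\theta/4$. Thus $\rho'=2\tilde\theta+4\epsilon$ satisfies

$$\max\{\theta,\epsilon\}\le\rho'\le2.5\theta+8\epsilon\le3\rho.$$

The second call has $\omega=1$, so its error is at most $(1+\gamma)\epsilon$. Since $\kappa^+\le300\gamma^{-2}\ln(1/\delta)$, part 4 of Lemma 1 bounds the total cost by $O(\gamma^{-2}N)$.

**Selection.** Here $\rho=1$ and $\|f(u)\|_2\le1$. The same second-moment calculation gives $\|\hat\theta-\mathbb E\hat\theta\|_2\le\gamma\epsilon/4$, with the same failure probability and cost. For every answer $y$,

$$0\le\theta(y)-\mathbb E\hat\theta(y)\le(2+3\gamma/2)\epsilon.$$

A maximizer of $\hat\theta$ therefore has confidence within $(2+3\gamma/2)\epsilon+\gamma\epsilon/2=2(1+\gamma)\epsilon$ of the largest. ∎

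### A.3 Proof of Theorem 2

Throughout, $\kappa=\ln(1/\delta)$ and $\Gamma=6/\gamma$. The quantities $n,\lambda,H$ refer to a fixed budget $B$.

A *packing* is a collection of disjoint nonempty sets $G$ of leaves, with masses $m_G=p(G)$ and charges $c_G>0$, such that

$$\sum_{G:\ G\cap R\ne\emptyset}c_G\le|R|\quad\text{for every finite prefix-closed set of nodes }R. \tag{7}$$

Put $\phi(c)=\min\{nc,\lambda\sqrt c\}$. The *value* of a group is

$$\operatorname{val}(G)=\min\{c_G,\ m_G\phi(c_G),\ m_GH\},$$

and the value of a packing is the sum over its groups. A group is *remote* if $c_G\ge\Gamma\max\{B/\kappa,\ Hm_G\}$.

Lemma 2 constructs packings from the load. Lemma 3 turns them into hard heads.

**Lemma 2 (Packing).** *Every tree has*

(a) *a packing of value at least $H\Psi(B)/28$, and*

(b) *a packing of remote groups with total mass at least $\mathbb P(Z(T)\ge13\Gamma H)$.*

*Proof.* For a leaf $t$, let $\sigma(t)$ be the value of $S$ at its last core node, or zero if it has none. Let $\ell(t)$ be its number of non-core nodes. Taking $k=L(t)$ and $k=L(t)-\ell(t)$ in (2) gives

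$$Z(t)\le\sigma(t)+\phi(\ell(t)).$$

*Step 1: groups outside the core.* An *exit* is a non-core node all of whose proper ancestors are in the core. For each exit $e$ and integer $j\ge0$, form the group

$$\{t\succeq e:\ 2^j\le\ell(t)<2^{j+1}\}$$

if it is nonempty, and give it charge $2^{j-1}$. Call these *tail groups*.

Suppose that $J$ is the largest index of a group below $e$ that meets $R$. Then $R$ contains at least $2^J$ nodes of the subtree of $e$, and the charges of the groups it meets there sum to less than $2^J$. These subtrees are disjoint. So the tail groups satisfy (7) with $|R\setminus K|$ on the right.

Call a tail group *light* if $m_G\phi(c_G)\le2c_G$. Suppose that a group $G$ below $e$ is not light. Then

$$p(e)>2/n,\qquad \lambda p(e)>2\sqrt{c_G}\ge\sqrt2.$$

The node $e$ satisfies the first core condition, so it fails the second. For $t\in G$, this means

$$\lambda^2<\frac{2\sigma(t)}{p(e)}+\frac1{p(e)^2}<\frac{2\sigma(t)}{p(e)}+\frac{\lambda^2}2.$$

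Since $\ell(t)<4c_G$, we obtain $\lambda\sqrt{\ell(t)}<2\lambda\sqrt{c_G}<\lambda^2p(e)<4\sigma(t)$.

On a light group we use $\phi(\ell(t))\le4\phi(c_G)$ instead. Thus every leaf satisfies

$$Z(t)\le5\sigma(t)+4\sum_{G\text{ light}}\mathbb I[t\in G]\,\phi(c_G). \tag{8}$$

*Step 2: groups charged to the core.* Suppose that some core nodes $v$ are given disjoint sets $G_v$ of leaves below them, with masses $m_v$. Assign the charges

$$c_v=m_vS(v)=\sum_{u\preceq v}\frac{m_v}{p(u)}. \tag{9}$$

If $R$ meets $G_v$, then it contains every $u\preceq v$. Disjointness gives $\sum_{v\succeq u}m_v\le p(u)$. Hence these groups satisfy (7) with $|R\cap K|$ on the right. We also record that, on the core,

$$\lambda^2\ge S(v)^2-S(v^-)^2\ge S(v)/p(v). \tag{10}$$

*Step 3: proof of (a).* We use a selection in the style of sparse families in dyadic analysis (Lerner and Nazarov, 2019). Process the core from the bottom up. If the unclaimed leaves below $v$ have mass at least $p(v)/2$, let $v$ claim all of them as $G_v$. Whether or not a core node $u$ claims anything, we then have

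$$\sum_{v\succeq u}m_v\ge p(u)/2. \tag{11}$$

Use the charges (9). Since $m_v\ge p(v)/2\ge1/(2n)$, we have $nm_vc_v\ge c_v/2$. By (10), $\lambda^2m_v^2\ge c_v/2$. It follows that

$$\operatorname{val}(G_v)\ge\tfrac12m_v\min\{S(v),H\}.$$

Let $d(u)=\min\{S(u),H\}-\min\{S(u^-),H\}\ge0$. By (11), the value of this packing satisfies

$$V_{\rm core}\ge\frac12\sum_{u\in K}d(u)\sum_{v\succeq u}m_v\ge\frac14\sum_{u\in K}d(u)p(u)=\frac14\,\mathbb E\min\{\sigma(T),H\}.$$

The light tail groups form another packing, with value

$$V_{\rm tail}\ge\frac12\sum_{G\text{ light}}m_G\min\{\phi(c_G),H\}.$$

By (8), $H\Psi(B)=\mathbb E\min\{Z(T),H\}\le20V_{\rm core}+8V_{\rm tail}$. One of the two packings therefore proves (a).

*Step 4: proof of (b).* For each minimal core node $v$ with $S(v)\ge\Gamma H$, let $G_v$ contain all leaves below $v$, with the charge (9). Then $c_v\ge\Gamma Hm_v$. By (10) and the identity $H^2/\lambda^2=B/\kappa$, also $c_v\ge S(v)^2/\lambda^2\ge\Gamma B/\kappa$. So $G_v$ is remote.

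Add every light tail group with $\phi(c_G)\ge2\Gamma H$ that is not below one of these nodes. Such a group is remote, because

$$c_G\ge m_G\phi(c_G)/2\ge\Gamma Hm_G,\qquad c_G\ge\phi(c_G)^2/\lambda^2\ge\Gamma B/\kappa.$$

All these groups are disjoint. The two kinds are charged to $R\cap K$ and $R\setminus K$, so together they form a packing. By (8), every uncovered leaf has $Z(t)<5\Gamma H+8\Gamma H$. ∎

**Lemma 3 (Testing).** *Suppose that some packing has value greater than $180B$, or that some packing of remote groups has mass greater than $(2+\gamma/2)\epsilon$. Then $Q(p;\epsilon,\delta,\rho)\ge B/54$. If $\rho=1$, the same holds for $Q^{\rm sel}(p;\epsilon,\delta)$.*

*Proof.* The hypotheses are strict inequalities, so we may take the packing to be finite.

*Step 1: a sign problem.* Let a pass at a leaf $t$ reveal a number $h(t)\in[-1,1]$. The task is to find the sign of $\mu=\sum_tp(t)h(t)$, under the promise that

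$$|\mu|>2\epsilon,\qquad \|h\|_1:=\sum_tp(t)|h(t)|\le\rho.$$

Take an estimation decoder with cost $Q$, and stop it if it tries to exceed $Q$ passes. Run it on the two-answer heads with $q_t(y)=\max\{h(t),0\}$ and with $q_t(y)=\max\{-h(t),0\}$, and compare the estimates. This uses at most $2Q$ passes and, under the promise, errs with probability at most $2\delta$. A selection decoder gives the same guarantee when run on the two-answer head $q_t(y)=(1+h(t))/2$.

*Step 2: two priors.* Put $\eta_0=20\epsilon/\rho\le1$. For each group define

$$x_G=\frac{\kappa c_G}B,\qquad \eta_G=\max\{\eta_0,\sqrt{x_G},x_G\},\qquad \bar\eta_G=\min\{\eta_G,1\},\qquad \alpha_G=\frac{x_G}{\eta_G\bar\eta_G}.$$

Then $\alpha_G\le1$, and $\alpha_G<1$ only if $\eta_G=\eta_0$. Under the prior $\mathbb P_\pm$, draw independent variables $\xi_G\in\{-1,0,1\}$ with

$$\mathbb P_\pm(\xi_G=j)=\frac{\alpha_Ge^{\pm j\eta_G}}{2\cosh\eta_G}\qquad(j=-1,1).$$

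Set $h=a_G\xi_G/m_G$ on $G$ and $h=0$ elsewhere, with amplitudes $a_G\in[0,m_G]$ chosen below. Then $\mu=\sum_Ga_G\xi_G$ and $\|h\|_1=\sum_Ga_G|\xi_G|$.

We drop the subscript $G$ when convenient. For $0\le b\le\eta$,

$$\mathbb E_+e^{-b\xi}=1-\alpha+\alpha\,\frac{\cosh(\eta-b)}{\cosh\eta}.$$

If $\eta>1$, then $\alpha=1$, and convexity of $\ln\cosh$ gives

$$\mathbb E_+e^{-b\xi}\le\exp\big(-b\,\eta^{-1}\ln\cosh\eta\big). \tag{12}$$

In this range, $\eta^{-1}\ln\cosh\eta\ge\max\{1/3,\ 1-(\ln2)/\eta\}$. If $\eta\le1$, convexity of $\cosh$ gives the bound $1-\alpha(b/\eta)(1-1/\cosh\eta)$, and $1-1/\cosh\eta\ge\eta^2/3$. In both cases,

$$\mathbb E_+e^{-b\xi}\le e^{-b\alpha\bar\eta/3}. \tag{13}$$

*Step 3: a packing of large value.* Since $\alpha\bar\eta=x/\eta=\min\{x/\eta_0,\sqrt x,1\}$, substitution gives

$$H\alpha\bar\eta\,\min\{m,\eta\epsilon/\kappa\}=\min\{nmc/20,\ \lambda m\sqrt c,\ Hm,\ c\}\ge\operatorname{val}(G)/20.$$

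If the value exceeds $180B$, we can therefore choose $0\le a_G\le\min\{m_G,\eta_G\epsilon/\kappa\}$ with $\sum_Ga_G\alpha_G\bar\eta_G=9\epsilon$. Put $\tau=\kappa/\epsilon$, so that $\tau a_G\le\eta_G$. By (13) and Markov's inequality,

$$\mathbb P_+(\mu\le2\epsilon)\le e^{2\kappa-3\kappa}=\delta.$$

Also $\sum_Ga_G\alpha_G\le9\epsilon/\eta_0=0.45\rho$. Every group satisfies $\mathbb E_+e^{\tau a|\xi|}\le e^{2\tau a\alpha}$. This is immediate if $\alpha=1$. Otherwise $\tau a\le\eta_0\le1$, and it follows from $e^{\tau a}-1\le2\tau a$. Hence

$$\mathbb P_+(\|h\|_1>\rho)\le e^{-\tau\rho/10}\le\delta.$$

*Step 4: a remote packing of large mass.* Here $\eta_G=x_G\ge\Gamma$ and $\alpha_G=1$. Choose $0\le a_G\le m_G$ with $\sum_Ga_G=(2+\gamma/2)\epsilon$, so that $\|h\|_1\le\rho$ always. Put $\tau=\Gamma\kappa/\epsilon$. Remoteness gives $\tau a_G\le\eta_G$. By (12),

$$\mathbb P_+(\mu\le2\epsilon)\le\exp\Big(-\kappa\big[\Gamma\gamma/2-(2+\gamma/2)\ln2\big]\Big)\le\delta,$$

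because the bracket is at least $3-2.5\ln2>1$.

*Step 5: change of measure.* In either case, with $\mathbb P_+$-probability at least $1-2\delta$, the promise holds and the sign is positive. The symmetric statement holds under $\mathbb P_-$. So the algorithm of Step 1 identifies the prior with error at most $4\delta$ under each.

Reveal $\xi_G$ to the algorithm when it first evaluates a leaf of $G$. Until then, $\xi_G$ is independent of everything it has seen. The divergence between the two laws of $\xi_G$ is

$$2\alpha_G\eta_G\tanh\eta_G\le2x_G.$$

By the chain rule and (7), the divergence between the two transcripts is at most

$$\mathbb E_+\sum_{G\text{ reached}}\frac{2\kappa c_G}B\le\frac{4\kappa Q}B.$$

By Bretagnolle–Huber, it is at least $\ln(1/(16\delta))$, which is at least $2\kappa/27$ for $\delta\le1/20$. Hence $Q\ge B/54$. ∎

*Proof of Theorem 2.* Let $Q$ denote either benchmark. Neither task can be solved without a pass, so $Q\ge1$. Take $B=55Q$. Both hypotheses of Lemma 3 must then fail, and Lemma 2 gives

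$$\Psi(B)\le5040\,\epsilon,\qquad \mathbb P\big(Z(T)\ge13\Gamma H\big)\le(2+\gamma/2)\epsilon.$$

For $a\ge1$, equation (5) gives $z_{aB}(t)\le Z(t)/(H\sqrt a)$, where $Z$ and $H$ still refer to $B$. If $Z(t)<13\Gamma H$, then $Z(t)/H\le13\Gamma z_B(t)$. Therefore

$$\Psi(aB)\le(2+\gamma/2)\epsilon+\frac{13\Gamma\cdot5040\,\epsilon}{\sqrt a}.$$

Since $\Gamma=6/\gamma$, some $a=O(\gamma^{-4})$ makes the right side at most $(2+\gamma)\epsilon$. By (3), $N\le55aQ$. ∎

### A.4 Proofs of the Propositions and Corollaries

**Proof of Proposition 1.** The tree $p_s$ has $2^d$ non-leaf nodes of probability $r^d$ at depth $d$. Each has one leaf child, of probability $(1-2r)r^d$. With $k$ samples, the expected number of distinct nodes is

$$\sum_v\big(1-(1-p(v))^k\big)=\Theta\Big(\sum_d2^d\min\{1,kr^d\}\Big)=\Theta(k^s).$$

The mean squared error of SC is at most $1/(4k)$. It equals $2r(1-2r)/k$ when exactly the leaf child of the root answers $y$. This proves part 1.

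If every path answers $y$, the error of PC is the mass of the leaves it has not reached, which is at least $M(B)$. Choose $d$ with $2B\le2^d<4B$. At least half of the non-leaf nodes at depth $d$ are unevaluated. So $M(B)\ge2^{d-1}r^d=\Omega(B^{1-1/s})$. ∎

**Proof of Proposition 2.** Let $k=4b$. Give the root $k+1$ small children of mass $2\epsilon/k$ each, and one leaf child with the remaining mass. One small child, chosen uniformly at random, is a leaf. The others start chains of more than $b$ nodes.

A decoder that knows the tree evaluates the root and its two leaf children. It assigns the value $1/2$ to the unread mass $2\epsilon$ and has error at most $\epsilon$. Thus $Q\le3$.

A fixed decoder finds the small leaf within $b$ passes with probability less than $1/4$. Otherwise it cannot distinguish the head on which all small branches answer $y$ from the head on which none does. Their confidences differ by more than $2\epsilon$. So it fails with probability at least $3/8$ on some tree and head. ∎

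For Corollaries 1–3, take $\gamma=\rho=1$ and $\kappa=\ln(1/\delta)$. Then $\Psi(N)\le3\epsilon$, and Theorems 1 and 2 give $Q(2\epsilon)=O(N)$ and $N=O(Q(\epsilon))$. Upper bounds on $Q(\epsilon)$ follow by applying the first relation at $\epsilon/2$.

**Proof of Corollary 1.** At $B=N$, the uncut core is prefix-closed and has at most $3N$ nodes. A leaf $t$ outside it is either cut or outside the core. In the second case, (2) gives $Z(t)\ge\min\{n,\lambda\}$. In both cases,

$$z(t)\ge\min\{1,\ \kappa/(\epsilon N),\ \sqrt{\kappa/N}\}.$$

If $\epsilon\sqrt N\le1$, this is at least $N^{-1/2}$, and Markov's inequality gives $M(3N)\le3\epsilon\sqrt N$. If $\epsilon\sqrt N>1$, that bound is trivial. The stated inequality follows from $N=O(Q(\epsilon))$.

If $Q(\epsilon)=O(\log(1/\epsilon))$, the inequality forces $M$ to decay exponentially. Conversely, enumeration gives $Q(\epsilon)\le B$ whenever $M(B)\le\epsilon$. ∎

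**Proof of Corollary 2.** Corollary 1 and Proposition 1 give $Q^{1-1/s}=O(\epsilon\sqrt Q)$, which is the lower bound.

For the upper bound, let $d$ be the largest integer with $r^{-d}\le\lambda$. In (2), let $k$ count the nodes of $T$ at depth at most $d$. Then $\mathbb ES_k$ is at most the number of nodes at those depths, which is $O(2^d)=O(\lambda^s)$. Also

$$\lambda\,\mathbb E\sqrt{L-k}\le\lambda\,\mathbb E(L-k)=O\big(\lambda(2r)^d\big)=O(\lambda^s).$$

Thus $H\Psi(B)=O((B\kappa/\epsilon^2)^{s/2})$. This is at most $3B$ for some $B=O(\epsilon^{-2s/(2-s)})$. ∎

**Proof of Corollary 3.** Taking $k=0$ in (5) gives $\Psi(B)\le\sqrt{\kappa/B}\;\mathbb E\sqrt L$, which proves the upper bound.

For the lower bound, set $B=N$ and $Y=\sqrt{\kappa\Lambda(T)/(2N)}$. For any $k$, at least half of the prefixes counted by $\Lambda$ lie among the first $k$, or at least half lie after them. Hence (5) gives

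$$z(T)\ge\min\{1,\ Y^2/\epsilon,\ Y\}\ge\min\{1,Y\}-\epsilon.$$

It follows that $\mathbb E\min\{1,Y\}\le4\epsilon$. If $\kappa L_{\max}\ge2N$, then $\min\{1,Y\}\ge\sqrt{\Lambda/L_{\max}}$, which contradicts the assumption. So $Y\le1$ and $\mathbb EY\le4\epsilon$. This gives $N\ge\kappa(\mathbb E\sqrt\Lambda)^2/(32\epsilon^2)$. ∎

**Proof of Corollary 4.** With $g=0$, the class contains every head with $\theta\le\rho$. This gives the lower bound $Q(p;\epsilon,\delta,\rho)$. Given any head $q'$ on $p^\circ$, the class also contains the pair $g(a)=q'_a(y)$, $q_t=q'_{a(t)}$. Passes below the checkpoints then reveal nothing new, which gives the lower bound $Q(p^\circ;\epsilon,\delta,1)$.

For the upper bound, write $g=g(a(T))$ and

$$\theta=\mathbb Eg+\mathbb E\max\{q_T(y)-g,0\}-\mathbb E\max\{g-q_T(y),0\}.$$

The first term is a confidence on $p^\circ$. The other two are confidences on $p$ that are at most $\rho$. Apply Theorem 3 to each with $\gamma=1/3$. ∎

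## Appendix B: Pseudocode of LPC

All passes go through one prefix cache.

**Routine** $\mathrm{Run}(\kappa,\rho)$:

1. Start $\lceil\kappa/\epsilon\rceil$ independent pilot paths at the root, and set $B=1$.
2. Extend each pilot path to its endpoint at budget $B$.
3. If the average load of these endpoints exceeds $(2+5\gamma/4)\epsilon$, double $B$ and return to step 2.
4. *Core Consistency.* Evaluate all uncut core nodes.
5. *Load Pruning.* Run $\lceil n\rceil$ fresh rollouts to their endpoints. Drop rollout $i$ before evaluating any non-core node $v$ with $w(v)<U_i$, and also if its cut endpoint is such a node.
6. Return the estimate (4).

**LPC** with inputs $y,\epsilon,\delta,\gamma$:

1. Set $\kappa^+=150\gamma^{-2}\ln(10/\delta)$.
2. Compute $\tilde\theta=\mathrm{Run}(\kappa^+,\epsilon)$.
3. Return $\mathrm{Run}(\kappa^+,2\tilde\theta+4\epsilon)$.
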